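# The Exact Limiting Error of Locally Differentially Private Decentralized Bilevel Optimization in a High-Dimensional Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel algorithms must apply the inverse of a Hessian that is spread over the agents. We determine how accurately this can be done under local differential privacy. In our model, the lower level is quadratic with spectrum in $[\mu,L]$ and dimension $q$. The upper level has fixed dimension and is linear in the lower-level variable. Let $m$ agents hold $T$ bounded records each. Put $K=mT\epsilon$ under pure privacy, and $K=mT^2\epsilon^2$ under approximate privacy with suitably small $\delta$. If $K=q^{\beta+o(1)}$ and $\frac{j}{j+1}<\beta<\frac{j+1}{j+2}$, the minimax error over all interactive protocols converges to

$$\frac{L-\mu}{2\mu L}\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^{j}.$$

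This is the error of the best degree-$j$ polynomial approximation of $1/\lambda$ on $[\mu,L]$. The privacy budget is therefore worth exactly $j$ Hessian-vector products, however many rounds are used. In the same regime, the error of a trusted curator tends to zero. The proof also gives the optimal $\Omega(\sqrt n)$ randomized communication bound for the vector-in-subspace problem with any fixed positive tolerance.

## 1. Introduction

Hyperparameter tuning and meta-learning are commonly posed as bilevel problems. When the data are divided among $m$ agents, one obtains the decentralized stochastic bilevel optimization (DSBO) problem

$$\min_{x\in\mathbb R^p}F(x)=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^q}\frac1m\sum_{i=1}^m g_i(x,y).\tag{1}$$

Here $f_i=\mathbb E[h(\cdot,\cdot;\xi_i)]$ and $g_i=\mathbb E[l(\cdot,\cdot;\xi_i)]$, and agent $i$ sees only samples of $\xi_i$.

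Chen & Wang (2024) gave an algorithm for (1) that converges under local differential privacy (LDP) with a finite lifetime budget. Their design responds to one obstacle. The hypergradient contains the inverse of the global lower-level Hessian, and the inner loops that approximate this inverse consume privacy. However, their bounds do not track the dimension, and their argument against inner loops concerns particular algorithms.

This leaves a basic question: *how much of the Hessian inverse can a given privacy budget buy?* It matters most when a few hyperparameters control a large model. With a trusted curator, the model dimension $q$ costs nothing (Lowy & Liu, 2025). We answer the question without a curator, in a quadratic model that isolates the Hessian inverse.

### 1.1. Our Contributions

1. We find the limiting minimax error in this model, including its constant (Corollary 4.3). As a function of $\beta=\lim\log K/\log q$, it is a staircase with jumps at $1/2,2/3,3/4,\dots$. The result covers pure LDP and approximate LDP with suitably small $\delta$.

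2. We give a protocol that attains the $j$-th step with $j+2$ releases per agent (Theorem 4.1). When $q$ is below $K$ by a polylogarithmic factor, its error is $\tilde O((mT)^{-1/2}+K^{-1/2})$.

3. We prove the matching lower bound for protocols with any number of rounds and any reuse of data (Theorem 4.2). The bound carries over to every class of bilevel problems that contains our model.

4. We prove an $\Omega(n^{1-1/(k-1)})$ communication bound for approximating one entry of an interleaved product of $k$ orthogonal matrices, for fixed $k$ (Corollary 4.5).

**Table 1.** Limiting minimax error in our model, under the conditions of Corollary 4.3. The numbers $\mathcal E_j$ are defined in (4).

| Exponent $\beta$ | Hessian-vector products used | Under LDP | With a curator |
|---|---|---|---|
| $(0,\frac12)$ | $0$ | $\mathcal E_0$ | $0$ |
| $(\frac12,\frac23)$ | $1$ | $\mathcal E_1$ | $0$ |
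| $(\frac j{j+1},\frac{j+1}{j+2})$ | $j$ | $\mathcal E_j$ | $0$ |
| $[1,\infty)$ | a growing number | $0$ | $0$ |

### 1.2. Related Work

#### 1.2.1. Bilevel Optimization

Replacing the Hessian inverse by a polynomial, such as a truncated Neumann series, is a standard way to save computation (Ghadimi & Wang, 2018; Grazzi et al., 2020). Chen et al. (2023) estimate Hessian-inverse-vector products over a network. We show that, in our model, a polynomial is also the best that any private protocol can achieve in the limit.

#### 1.2.2. Differential Privacy

For strongly convex $F$, Chen & Wang (2024) obtain squared error $O(T^{-0.4})$ for losses more general than ours. Kornowski (2024) studies the central model, and Lowy & Liu (2025) remove the dependence on $q$ there.

McGregor et al. (2010) related two-party privacy to information cost and separated it from central privacy. Haghifam et al. (2026) give a recent application. We use this connection too. Our treatment of approximate privacy adapts the tracing and Fisher-information arguments of Dwork et al. (2015) and Cai et al. (2024) to higher moments.

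#### 1.2.3. Communication Complexity

For the vector-in-subspace problem, Raz (1999) gave an $O(\sqrt n)$ protocol, and Klartag & Regev (2011) proved an $\Omega(n^{1/3})$ lower bound. Gowers & Viola (2019) study interleaved products in finite groups. Arunachalam et al. (2023) prove an $\Omega(\sqrt n)$ bound for the trace of four interleaved unitary matrices.

Our proof builds on three earlier ideas.

- Interpolation reduces a distinguishing advantage to low-order derivatives, as in the Forrelation bounds of Raz & Tal (2019) and Bansal & Sinha (2021). We find an exact identity on the rotation group that differentiates each matrix only once.
- A protocol correlates less with a bilinear form than its best rectangle does. This underlies the gap-Hamming bound (Chakrabarti & Regev, 2012), and Girish et al. (2023) established it at Fourier levels one and two. We prove a Gaussian version at every level by a second-moment argument.
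- A best polynomial approximation can be encoded in a tridiagonal matrix. This construction is due to Montanaro & Shao (2024), who used it for query complexity.

**Notations:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{L^b}$ for moments. The vectors $e_1,e_2,\dots$ are the standard basis. The map $\operatorname{clip}_\tau$ truncates each coordinate to $[-\tau,\tau]$. Constants $C$ depend only on $\mu,L,p$, and constants $C_j$ also depend on $j$.

## 2. Preliminaries

### 2.1. Hypergradient Estimation

A record is a triple $\xi=(H_\xi,V_\xi,u_\xi)\in\mathbb R^{q\times q}\times\mathbb R^{q\times p}\times\mathbb R^q$ with $H_\xi$ symmetric. The losses are

$$h(x,y;\xi)=\tfrac12\|x\|^2-u_\xi^\top y,\qquad l(x,y;\xi)=\tfrac12y^\top H_\xi y-y^\top V_\xi x.\tag{2}$$

Let $(H,V,u)=\frac1m\sum_i\mathbb E[\xi_i]$. Then

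$$x^*=V^\top H^{-1}u,\qquad \nabla F(x)=x-x^*.\tag{3}$$

Thus $\|x-x^*\|$ is both the distance to the solution and the hypergradient norm.

Fix $0<\mu<L$. A classical formula of Chebyshev (see Achieser, 1956) gives

$$\mathcal E_j:=\min_{\deg P\le j}\ \max_{\lambda\in[\mu,L]}\left|\frac1\lambda-P(\lambda)\right|=\frac{L-\mu}{2\mu L}\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^j.\tag{4}$$

### 2.2. Assumptions

**Assumption 2.1.** There are $m\ge2$ agents on a connected graph. Agent $i$ holds $T$ samples $(H_{i,t},V_{i,t},u_{i,t})$ from its own distribution. All samples are independent.

**Assumption 2.2.** The global means satisfy $\mu I\preceq H\preceq LI$ and $\|V\|,\|u\|\le1$. Every record satisfies $\mu I\preceq H_\xi\preceq3LI$ and $\|V_\xi\|,\|u_\xi\|\le3$.

### 2.3. Local Differential Privacy

A protocol consists of finitely many messages. Earlier messages determine who speaks next, and the speaker uses those messages, its own records and its own coins. The transcript $\Pi$ contains all messages and all shared coins. One designated agent computes the output $\hat x$ from $\Pi$, its own records and its own coins.

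**Definition 2.3.** A protocol is $(\epsilon,\delta)$-LDP if, whenever one record of one agent is replaced, the transcripts $\Pi,\Pi'$ before and after the replacement satisfy

$$\mathbb P[\Pi\in\mathcal O]\le e^\epsilon\,\mathbb P[\Pi'\in\mathcal O]+\delta\quad\text{for every event }\mathcal O.$$

As in Chen & Wang (2024), each agent holds many records and all messages may be observed. Their agent-by-agent guarantee implies this definition with $\delta=0$.

Throughout, $1/T\le\epsilon\le1$ and $0\le\delta\le1/2$. We put

$$K=\begin{cases}mT\epsilon,&\delta=0,\\ mT^2\epsilon^2,&\delta>0,\end{cases}\qquad \ell=\begin{cases}1+\log(mTq),&\delta=0,\\1+\log(mTq/\delta),&\delta>0.\end{cases}$$

The minimax error is $\mathcal R=\inf\sup\mathbb E\|\hat x-x^*\|$. The infimum is over $(\epsilon,\delta)$-LDP protocols, and the supremum is over distributions satisfying Assumption 2.2.

## 3. The Proposed Algorithm

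The algorithm evaluates a given polynomial $P(\lambda)=\sum_{d=0}^ja_d(1-\lambda/(3L))^d$ at the Hessian. Set

$$\epsilon'=\frac{\epsilon}{j+2},\quad\delta'=\frac{\delta}{j+2},\quad s=\left\lceil\frac Km\right\rceil,\quad\ell_j=\ell+j+1,\quad\nu=\frac{C_0\ell_j^5}{\sqrt K},$$

where $C_0\ge1$ is a large absolute constant. Let $A_{i,t}=I-H_{i,t}/(3L)$, so that $\|A_{i,t}\|\le1$. Every broadcast is relayed through the graph.

**Algorithm 1: Subroutine for private averaging.** The input is one vector $v_{i,t}\in\mathbb R^q$ per record, with a public bound $R$ on their norms.

1. Agent $i$ draws and broadcasts a standard Gaussian matrix $\Gamma_i\in\mathbb R^{s\times q}$. Put $\tau=4R\sqrt{\ell_j}$.
2. Agent $i$ broadcasts $c_i=\frac1T\sum_t\operatorname{clip}_\tau(\Gamma_iv_{i,t})+\zeta_i$, where $\zeta_i$ has independent centered coordinates.
   - If $\delta=0$, they are Laplace with scale $2s\tau/(T\epsilon')$.
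   - If $\delta>0$, they are Gaussian with standard deviation $2\tau\sqrt{2s\log(2/\delta')}/(T\epsilon')$.
3. Return $\frac1{ms}\sum_i\Gamma_i^\top c_i$.

**Algorithm 2: LDP design for problem (1)–(2).**

1. Obtain $w_0$ from Algorithm 1 with inputs $u_{i,t}$ and bound $R_0=3$.
2. For $d=1,\dots,j$, obtain $w_d$ from Algorithm 1 with inputs $A_{i,t}w_{d-1}$ and bound $R_d=\|w_{d-1}\|$.
3. Put $z=\sum_da_dw_d$ and $R'=\|a\|_1(9+3\nu\sum_{d=0}^jR_d)$.
4. Agent $i$ broadcasts $\frac1T\sum_t\operatorname{clip}_{R'}(V_{i,t}^\top z)$, with independent Laplace noise of scale $2pR'/(T\epsilon')$ added to each coordinate.
5. Output the average of these broadcasts, projected onto the ball of radius $1/\mu$.

When $q>K$, each call to Algorithm 1 inflates the norm by about $\sqrt{q/K}$. Its error in any fixed direction is much smaller. Step 4 exploits this by clipping far below $\|z\|$.

## 4. Main Results

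### 4.1. Accuracy and Privacy of Algorithm 2

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, Algorithm 2 is $(\epsilon,\delta)$-LDP and has the following accuracy.*

*(1) If $P$ attains the minimum in (4), then*

$$\mathbb E\|\hat x-x^*\|\le\mathcal E_j+C_j\left(\frac1{\sqrt{mT}}+\ell^{5j+5}\sqrt{\frac{(1+q/K)^j}{K}}\right).$$

*(2) If $q\le K/\ell^{12}$, $j=\lceil(3L/\mu)\log(mT)\rceil$ and every $a_d$ equals $1/(3L)$, then*

$$\mathbb E\|\hat x-x^*\|\le C\ell^7\big((mT)^{-1/2}+K^{-1/2}\big).$$

For an infinite stream, one can restart Algorithm 2 on consecutive blocks of doubling length. Each record enters one run, so the lifetime budget remains $(\epsilon,\delta)$.

### 4.2. A Lower Bound for All Protocols

**Theorem 4.2.** *Let $j\ge0$, and suppose that $0\le\delta\le(\epsilon/q)^{4j+8}$. Then*

$$\mathcal R\ge\mathcal E_j-C_j\left(\frac{K^{j+2}}{q^{j+1}}\right)^{1/(2j+8)}.$$

The two theorems determine the limit.

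**Corollary 4.3.** *Fix $\mu,L,p,\epsilon$. Let $q\to\infty$, with $m$ and $T$ varying so that $\log K/\log q\to\beta\in(0,\infty)$. Suppose that either $\delta=0$, or $\delta=q^{-\omega(1)}$ and $\log(1/\delta)=q^{o(1)}$. Then*

$$\mathcal R\longrightarrow\begin{cases}\mathcal E_j,&\text{if }\frac j{j+1}<\beta<\frac{j+1}{j+2}\text{ for an integer }j\ge0,\\[2pt]0,&\text{if }\beta\ge1.\end{cases}$$

For example, when $\beta<1/2$, an asymptotically optimal protocol ignores the Hessian data altogether. The next statement shows that the error floor comes from the absence of a curator. It is a simple instance of the dimension independence observed by Lowy & Liu (2025).

**Proposition 4.4.** *Under Assumptions 2.1 and 2.2, a curator holding all records has an $\epsilon$-differentially private estimator with error at most $C\big((mT)^{-1/2}+(mT\epsilon)^{-1}\big)$ for every $q$.*

The argument behind Theorem 4.2 also bounds communication.

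**Corollary 4.5.** *Fix $k\ge3$ and $\gamma\in(0,1)$. Alice holds the odd-indexed and Bob the even-indexed matrices among $X_1,\dots,X_k\in O(n)$. Distinguishing $e_1^\top X_k\cdots X_1e_1\ge1-\gamma$ from $e_1^\top X_k\cdots X_1e_1\le-1+\gamma$ with success probability $2/3$ requires $\Omega(n^{1-1/(k-1)})$ bits of randomized communication.*

*In particular, let Alice hold a unit vector in $\mathbb R^{2n}$ and Bob an $n$-dimensional subspace. For any fixed tolerance in $(0,1/\sqrt2)$, deciding whether the vector is within that distance of the subspace or of its orthogonal complement requires $\Omega(\sqrt n)$ bits.*

The last bound matches Raz's protocol. It needs a positive tolerance, which the $\Omega(n^{1/3})$ bound of Klartag & Regev does not.

## 5. Conclusions

In the model (2), the limiting price of local privacy is a polynomial approximation error whose degree is set by $\log K/\log q$. We do not determine the limit at the jumps of the staircase or the dependence on growing $p$. The hard instances use records with high-rank Hessians, so they do not address generalized linear losses. The lower bound concerns information-theoretic privacy of the whole transcript, and does not cover secret channels or cryptography.

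## Outline

Appendix A lists standard facts, and Appendix B proves the upper bounds. Appendices C and D show that a protocol revealing little information cannot evaluate an interleaved product. Appendix E embeds that product in a bilevel problem and bounds the information revealed under LDP. Appendix F proves the corollaries. In Appendices C–F, the constants $C$ may also depend on $k$.

## A. Auxiliary Lemmas

We use the following known facts, with $b\ge2$.

**(A1) Hypercontractivity** (Gross, 1975). A polynomial $f$ of degree at most $d$ in standard Gaussians satisfies $\|f\|_{L^b}\le(b-1)^{d/2}\|f\|_{L^2}$.

**(A2) Log-Sobolev inequality** (Gross, 1975). Under the standard Gaussian measure, every positive, integrable, locally Lipschitz $g$ satisfies
$$\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg\le\tfrac12\mathbb E[g\|\nabla\log g\|^2].$$

**(A3) Square-function inequality** (Burkholder, 1988). Let $M$ be the final value of a Hilbert-space martingale started at zero, and let $[M]$ be the sum of its squared increment norms. Then $\|M\|_{L^b}$ and $\|[M]^{1/2}\|_{L^b}$ agree within a factor $b-1$.

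**(A4) Gaussian matrices.** An $n\times n$ standard Gaussian matrix satisfies $\mathbb E\|G\|\le2\sqrt n$.

**Lemma A.1 (Rectangle property).** *Partition the agents into groups whose inputs, including latent parameters and coins, are independent. Given any prefix of the transcript, these inputs remain independent. A message changes only the conditional law of its sender's group.*

*Proof.* Given the preceding messages, the next message is a function of one group's input. Conditioning on it changes only that factor of the product law. Induct on the number of messages. □

## B. Proofs of Theorem 4.1 and Proposition 4.4

### B.1. Proof of Theorem 4.1

**Privacy.** Fix the earlier broadcasts. The average in Algorithm 1 has $\ell_1$-sensitivity at most $2s\tau/T$ and $\ell_2$-sensitivity at most $2\sqrt s\tau/T$. The average in step 4 of Algorithm 2 has $\ell_1$-sensitivity at most $2pR'/T$. By the Laplace and Gaussian mechanisms, each of an agent's $j+2$ releases is $(\epsilon',\delta')$-private. Adaptive composition gives the claim (Dwork & Roth, 2014).

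**Noise.** Condition on the data. Let $\hat A,\hat H,\hat V,\hat u$ be the averages over all $mT$ records, and consider first the run with clipping switched off. Put $\varepsilon_0=w_0-\hat u$ and $\varepsilon_d=w_d-\hat Aw_{d-1}$.

Given the past and a unit vector $\theta$, the variable $\langle\theta,\varepsilon_d\rangle$ is an average of $ms\ge K$ independent centered terms

$$\langle\theta,g\rangle\big(\langle g,\bar v_i\rangle+\zeta\big)-\langle\theta,\bar v_i\rangle.$$

Here $g$ is a row of $\Gamma_i$, $\zeta$ is the corresponding noise, and $\bar v_i$ is agent $i$'s average input. Since $s\le2K/m$, the noise scale is at most an absolute constant times $\ell_j^2R_d$. Each term therefore has $L^b$-norm $O(b^{3/2}\ell_j^2R_d)$. By (A3) and Markov's inequality with $b=4\ell_j$,

$$|\langle\theta,\varepsilon_d\rangle|\le\nu R_d\tag{5}$$

except with probability $e^{-4\ell_j}$.

Apply (5), for every $d$, to the $q$ coordinate directions and to the directions of all columns of $\hat A^{d'}V_{i,t}$ with $d'\le j$. This involves at most $(p+1)e^{3\ell_j}$ events. In addition, there are at most $e^{4\ell_j}$ coordinates of the vectors $\Gamma_iv_{i,t}$, and each exceeds $\tau$ in magnitude with probability at most $2e^{-8\ell_j}$. So all these bounds hold together except with probability $C/(mT)$.

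On this event $\|\varepsilon_d\|\le\sqrt q\,\nu R_d$, and hence $R_d\le3(1+\sqrt q\,\nu)^d$. Moreover,

$$w_d=\hat A^d\hat u+\sum_{d'\le d}\hat A^{d-d'}\varepsilon_{d'}.$$

Each coordinate of $V_{i,t}^\top(z-P(\hat H)\hat u)$ is therefore bounded by $\Delta:=3\|a\|_1\nu\sum_dR_d$. Each coordinate of $V_{i,t}^\top P(\hat H)\hat u$ is bounded by $9\|a\|_1$. Thus no clipping level is exceeded, and the two runs coincide.

If $\nu\le1$, the averaged noise in step 4 has expected norm at most $CR'\ell_j/(\sqrt mT\epsilon)\le CR'\nu\le C\Delta$.

**Sampling.** With $A=I-H/(3L)$,

$$\hat V^\top\hat A^d\hat u-V^\top A^du=\hat V^\top\hat A^d(\hat u-u)+\sum_{d'<d}\hat V^\top\hat A^{d-1-d'}(\hat A-A)A^{d'}u+(\hat V-V)^\top A^du.$$

Each term is a bounded matrix times a centered average of $mT$ independent bounded vectors. The expected norm of the sum is at most $C(d+2)/\sqrt{mT}$.

**Conclusion.** The final projection does not increase the error and caps it at $2/\mu$. This covers both the exceptional event and the case $\nu>1$. Therefore

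$$\mathbb E\|\hat x-x^*\|\le\max_{[\mu,L]}\left|\frac1\lambda-P(\lambda)\right|+C(1+\|a\|_1)(j+2)\left(\frac1{\sqrt{mT}}+\nu(1+\sqrt q\,\nu)^j\right).$$

Part (1) follows directly. In part (2), we have $1/\lambda-P(\lambda)=(1-\lambda/(3L))^{j+1}/\lambda\le1/(\mu mT)$. Also, $j$, $\ell_j$ and $\|a\|_1$ are at most $C\ell$, and $j\sqrt q\,\nu\le C$. This proves part (2). □

### B.2. Proof of Proposition 4.4

Replacing one record changes $\hat H,\hat V,\hat u$ by at most $C/(mT)$ in norm, and $\hat H\succeq\mu I$ always. Hence $\hat V^\top\hat H^{-1}\hat u$ has sensitivity $C/(mT)$ and can be released by the Laplace mechanism. With $z^*=H^{-1}u$, its sampling error is

$$\hat V^\top\hat H^{-1}(\hat u-\hat Hz^*)+(\hat V-V)^\top z^*,$$

which has expected norm at most $C/\sqrt{mT}$. □

## C. Correlation of a Transcript with a Gaussian Multilinear Form

Let $G=(G_1,\dots,G_k)$ consist of independent standard Gaussian vectors. Split them into two nonempty groups of sizes $k_A$ and $k_B$. Let $\phi_A$ and $\phi_B$ be the tensor products of the vectors in each group.

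For a random variable $\Pi$, let $\omega_\Pi$ be the density of the conditional law of $G$ relative to its Gaussian law. We measure the information in $\Pi$ by

$$\Lambda=\log(e+\omega_\Pi(G)).\tag{6}$$

**Lemma C.1.** *Suppose the two groups are conditionally independent given $\Pi$. Then, for every linear map $B$, the variable $W=\langle\phi_A,B\phi_B\rangle$ satisfies*

$$\mathbb E\big[\mathbb E[W\mid\Pi]^2\big]\le C\|B\|^2\,\mathbb E[\Lambda^{k-1}].$$

Bounding the two conditional means separately would give the exponent $k$. The exponent $k-1$ is what makes our bounds match.

*Proof.* Assume $\|B\|\le1$ and $\mathbb E\Lambda^{k-1}<\infty$. Fix a value of $\Pi$, write $\mathbb E_\omega$ for the conditional expectation, and put

$$r=1+\big\lceil(\mathbb E_\omega\Lambda^{k-1})^{1/(k-1)}\big\rceil.$$

In Steps 1 and 2, $L^b$-norms and unmarked expectations refer to the Gaussian law.

**Step 1: Changing the measure.** Let $\frac12\le d\le k-1$. We claim that

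$$\|f\|_{L^b}\le D(b/r)^d\ \text{ for all }b\ge r\quad\Longrightarrow\quad\mathbb E_\omega|f|\le CD.\tag{7}$$

Put $y=r(|f|/(eD))^{1/d}$. Markov's inequality gives $\mathbb P[y>b]\le e^{-b}$ for $b\ge r$. Where $y>2\Lambda+r$, we have $\omega\le e^{y/2}$. Hence

$$\mathbb E_\omega y^d\le\mathbb E_\omega(2\Lambda+r)^d+\mathbb E[y^de^{y/2}\mathbf 1_{y>r}]\le Cr^d,$$

which proves (7).

**Step 2: Estimates for one group.** Consider a group $g_1,\dots,g_h$, and define

$$\phi=\bigotimes_{i}g_i,\qquad\Phi=\bigotimes_i(g_ig_i^\top-I),\qquad x=r^{-h/2}\,\mathbb E_\omega\phi,\qquad S=r^{-h}\,\mathbb E_\omega\Phi-xx^\top.$$

Let $N(M)=\|M\|+r^{-1/2}\|M\|_F$. We show that

$$\|x\|\le C,\qquad S\succeq-\frac CrI,\qquad|\langle M,S\rangle|\le CN(M)\ \text{ for all }M.\tag{8}$$

For a unit tensor $\theta$, the polynomial $f=\langle\theta,\phi\rangle$ has degree $h$ and $L^2$-norm one. So (A1) and (7) give the first estimate.

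Next, $f^2-\theta^\top\Phi\theta$ has degree at most $2h-2$, while $\theta^\top\Phi\theta$ is orthogonal to all polynomials of degree below $2h$. The difference therefore has $L^2$-norm at most $\|f^2\|_{L^2}\le3^h$. If $h=1$, it is constant. Otherwise we apply (A1) and (7). In both cases,

$$\mathbb E_\omega[\theta^\top\Phi\theta]\ge\mathbb E_\omega f^2-Cr^{h-1}\ge(\mathbb E_\omega f)^2-Cr^{h-1}.$$

This is the second estimate.

For the third, we prove a weak form of the chaos bound of Latała (2006). Take fresh standard Gaussians $\tilde g_i$. Form $\phi'$ from the vectors $(g_i+\tilde g_i)/\sqrt2$ and $\phi''$ from the vectors $(g_i-\tilde g_i)/\sqrt2$. These are independent copies of $\phi$, and $\Phi=2^h\,\mathbb E[\phi'\phi''^\top\mid g]$. Jensen's inequality and (A1), applied conditionally on $\phi''$, give

$$\|\langle M,\Phi\rangle\|_{L^b}\le2^hb^{h/2}\|M\phi\|_{L^b}.$$

Let $b\ge r$, and let $Q$ be an orthogonal projection of rank at most $r$. The unit sphere of its range has a $\frac12$-net of size at most $5^r$. Thus

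$$\|Q\phi\|_{L^b}\le2\cdot5^{r/b}b^{h/2}\le10b^{h/2}.$$

Group the singular values $s_1\ge s_2\ge\cdots$ of $M$ into blocks of length $r$. The triangle inequality in $L^{b/2}$ yields

$$\|M\phi\|_{L^b}^2\le100b^h\sum_{i\ge0}s_{ir+1}^2\le100b^h\big(\|M\|^2+\|M\|_F^2/r\big).$$

So $\|\langle M,\Phi\rangle\|_{L^b}\le Cb^hN(M)$. Now (7) and $\|x\|\le C$ give the third estimate.

**Step 3: The negative part is small.** Write $S=S_+-S_-$ for the spectral decomposition into positive and negative parts. By (8), $\|S_-\|\le C/r$ and

$$\|S_-\|_F^2=-\langle S_-,S\rangle\le C/r+Cr^{-1/2}\|S_-\|_F.$$

Hence $\|S_-\|_F\le Cr^{-1/2}$. If $Q$ projects onto the range of $S_+$, then $\langle M,S_+\rangle=\langle QMQ,S\rangle$. Therefore

$$N(S_-)\le C/r,\qquad|\langle M,S_+\rangle|\le CN(M).\tag{9}$$

**Step 4: Combining the groups.** Let $(x,S)$ be the pair for group $A$. Let $(x',S')$ be the pair for group $B$ after the map $(x,S)\mapsto(Bx,BSB^\top)$. This map preserves (8), so both pairs satisfy (8) and (9). It follows that

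$$\langle S,S'\rangle\ge-\langle S_-,S'_+\rangle-\langle S_+,S'_-\rangle\ge-C/r,$$

and then

$$\langle xx^\top+S,\,x'x'^\top+S'\rangle=\langle x,x'\rangle^2+x'^\top Sx'+x^\top S'x+\langle S,S'\rangle\ge\langle x,x'\rangle^2-C/r.$$

Multiply by $r^{k_A+k_B}=r^k$ and use conditional independence:

$$(\mathbb E_\omega W)^2\le\mathbb E_\omega\langle\Phi_A,B\Phi_BB^\top\rangle+Cr^{k-1}.$$

Finally, average over $\Pi$. The first term on the right averages to zero, because $\Phi_A$ and $\Phi_B$ are independent and centered. The second averages to at most $C\,\mathbb E\Lambda^{k-1}$. □

## D. Interleaved Products of Rotations

Let $n\ge4$ and $R_\vartheta=\exp(\vartheta(e_2e_1^\top-e_1e_2^\top))$. Let $O$ be uniform on the subgroup of $SO(n)$ fixing $e_1$. Draw $X_1,\dots,X_{k-1}$ independently from the Haar measure on $SO(n)$, and define $X_k$ by

$$X_k\cdots X_1=OR_\vartheta.$$

Then $e_1^\top X_k\cdots X_1e_1=\cos\vartheta$. By Haar invariance, any $k-1$ of the factors are independent, Haar distributed, and independent of $O$.

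Let $G_1,\dots,G_k$ be independent $n\times n$ standard Gaussian matrices, independent of $X$. We write $\mathbb E_\vartheta$ for expectation under the joint law. Define

$$f_0=R_\vartheta^\top e_2,\quad f_d=X_df_{d-1},\quad b_d=(X_k\cdots X_{d+1})^\top e_1,\quad Q_d=I-b_db_d^\top,\quad D_d=G_dX_d^\top-X_dG_d^\top.$$

Note that $f_k=Oe_2$, so $\langle f_d,b_d\rangle=0$ for every $d$.

**Lemma D.1.** *Let $\Psi$ be bounded and measurable, and let $\sigma>0$. Then*

$$\frac d{d\vartheta}\mathbb E_\vartheta\Psi(X+\sigma G)=-\frac{\mathbb E_\vartheta[\Psi(X+\sigma G)\,W]}{\sigma^k(n-2)^{k-1}},$$

*where*

$$W=(e_1^\top D_kX_k)(Q_{k-1}D_{k-1}X_{k-1})\cdots(Q_1D_1X_1f_0).$$

*Proof.* Abbreviate $\Psi=\Psi(X+\sigma G)$. After integration over $G_d$, differentiating $\Psi$ with respect to $X_d$ in a direction $M$ amounts to multiplying by $\langle G_d,M\rangle/\sigma$.

With $O,X_1,\dots,X_{k-1}$ fixed, $\partial_\vartheta X_k=(f_ke_1^\top-e_1f_k^\top)X_k$. Thus

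$$\frac d{d\vartheta}\mathbb E_\vartheta\Psi=-\frac1\sigma\,\mathbb E_\vartheta[\Psi\,e_1^\top D_kX_kf_{k-1}].\tag{10}$$

Now let $1\le d<k$, and let $v$ be an integrable vector depending only on $(X_i,G_i)_{i>d}$. Condition on these matrices, and take an antisymmetric $\Omega$ with $\Omega b_d=0$.

Replacing $X_d$ by $e^{t\Omega}X_d$ multiplies $O$ on the left by a fixed rotation that fixes $e_1$. It therefore preserves the conditional law. It also replaces $f_d$ by $e^{t\Omega}f_d$. Make this replacement in the expectation of $\Psi\,v^\top\Omega f_d$ and differentiate at $t=0$:

$$0=\frac1\sigma\,\mathbb E[\Psi\,\langle G_d,\Omega X_d\rangle\,v^\top\Omega f_d]+\mathbb E[\Psi\,v^\top\Omega^2f_d].$$

Sum over $\Omega=o_io_{i'}^\top-o_{i'}o_i^\top$ with $i<i'$, where $o_1,\dots,o_{n-1}$ is an orthonormal basis of $b_d^\perp$. These matrices satisfy

$$\sum\Omega^2=-(n-2)Q_d,\qquad\sum\langle G_d,\Omega X_d\rangle\,\Omega=Q_dD_dQ_d.$$

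Since $Q_df_d=f_d=X_df_{d-1}$, we obtain

$$\mathbb E_\vartheta[\Psi\,v^\top f_d]=\frac{\mathbb E_\vartheta[\Psi\,v^\top Q_dD_dX_df_{d-1}]}{\sigma(n-2)}.\tag{11}$$

The new row vector $v^\top Q_dD_dX_d$ depends only on $(X_i,G_i)_{i\ge d}$. We can therefore apply (11) to (10) successively for $d=k-1,\dots,1$. □

**Lemma D.2.** *Let $\sigma=\eta/\sqrt n$. Consider a two-party protocol in which Alice receives the odd-indexed matrices, Bob receives the even-indexed matrices, and the last message is a sign $\varsigma$. Suppose that, for every fixed $X\in SO(n)^k$, its transcript on input $X+\sigma G$ satisfies $\mathbb E\Lambda^{k-1}\le\mathcal I^{k-1}$. Then*

$$|\mathbb E_0\varsigma-\mathbb E_\pi\varsigma|\le C\eta^{-k}\sqrt{\mathcal I^{k-1}/n^{k-2}}.$$

*Proof.* Fix $X$ and $\vartheta$. The $d$-th factor of $W$ is the image of $G_d$ under a linear map of norm at most $2$ in the Frobenius metric. Each of the $k-1$ summation indices in this product occurs in one odd factor and one even factor. Hence $W$ is the inner product, in $(\mathbb R^n)^{\otimes(k-1)}$, of the tensor product of the odd factors with that of the even factors. In other words, $W=\langle\phi_A,B\phi_B\rangle$ with $\|B\|\le2^k$.

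Lemmas A.1 and C.1 give $|\mathbb E[\varsigma W\mid X]|\le C\mathcal I^{(k-1)/2}$. Apply Lemma D.1 with $\Psi$ equal to the expected sign on a given input, and integrate over $\vartheta\in[0,\pi]$. □

## E. Proof of Theorem 4.2

Put $k=j+3$, $n=\lfloor q/(j+2)\rfloor$ and $\chi=K^{j+2}/q^{j+1}$. By enlarging $C_j$, we may assume that $n\ge4$ and $\chi\le1$. Set

$$\eta=\chi^{1/(2k+2)},\qquad\sigma=\eta/\sqrt n.$$

### E.1. An Extremal Tridiagonal Matrix

The first part of the following lemma is the construction of Montanaro & Shao (2024), applied to $1/\lambda$.

**Lemma E.1.** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,j+1$, with spectrum in $[\mu,L]$ and $(J^{-1})_{j+1,0}=\mathcal E_j$. Moreover, $J-\mu I=\sum_{d=1}^{j+1}N_d$, where each $N_d\succeq0$ is supported on the indices $\{d-1,d\}$.*

*Proof.* Let $P$ attain (4). By the alternation theorem, there are points $\lambda_0<\dots<\lambda_{j+1}$ in $[\mu,L]$ with $1/\lambda_i-P(\lambda_i)=s_i\mathcal E_j$, where the signs $s_i$ alternate.

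Give $\lambda_i$ a probability proportional to $\prod_{i'\ne i}|\lambda_i-\lambda_{i'}|^{-1}$. Divided differences of order $j+1$ annihilate polynomials of degree at most $j$. So in this $L^2$ space, $(s_i)$ is a unit vector orthogonal to all such polynomials. It completes the orthonormal polynomials of degrees $0,\dots,j$ to a basis whose first vector is the constant $1$.

Let $J$ represent multiplication by $\lambda$ in this basis. It is symmetric and tridiagonal, its eigenvalues are the $\lambda_i$, and

$$(J^{-1})_{j+1,0}=\langle s,1/\lambda\rangle=\langle s,1/\lambda-P\rangle=\mathcal E_j.$$

Finally, the positive semidefinite tridiagonal matrix $J-\mu I$ has a bidiagonal Cholesky factor. The outer products of its columns give the $N_d$, with the last two merged. □

### E.2. The Hard Instances

Divide $\mathbb R^q$ into $j+2$ blocks of size $n$, numbered from $0$, and leave any remaining coordinates unused. For an $n\times n$ matrix $Y$, obtain $N_d[Y]$ from $N_d\otimes I$ by replacing the identity in block $(d,d-1)$ by $Y$, and the identity in block $(d-1,d)$ by $Y^\top$.

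For $Y=(Y_1,\dots,Y_k)$ with all $\|Y_d\|\le1$, define

$$H(Y)=\mu I+\sum_{d=1}^{j+1}N_d[Y_{d+1}].$$

Let $u(Y)$ equal $Y_1e_1$ in block $0$, and let $v(Y)$ equal $Y_k^\top e_1$ in block $j+1$. Both vanish elsewhere. Let $V(Y)$ have first column $v(Y)$ and all other columns zero.

Compare a block vector $(y_d)$ with the scalar vectors $(\pm\|y_d\|)$, choosing the signs successively along the path. This shows that $N_d[Y_{d+1}]\succeq0$ and $H(Y)\preceq LI$.

If all $Y_d$ are orthogonal, then $H(Y)$ on the used coordinates is the conjugate of $J\otimes I$ by $\operatorname{diag}(I,Y_2,Y_3Y_2,\dots)$. Consequently,

$$v(Y)^\top H(Y)^{-1}u(Y)=\mathcal E_j\,e_1^\top Y_k\cdots Y_1e_1.\tag{12}$$

Split the agents into groups of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. The first group owns the odd-indexed matrices, and the second owns the even-indexed ones. Given $X$ and $G$, an agent in a group of size $m'$ generates each record as follows.

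1. For each owned index $d$, draw a fresh standard Gaussian matrix $Z_d$. Obtain $Y_d$ by truncating the singular values of $X_d+\sigma(G_d+Z_d)$ at $1$.
2. In $(H(Y)-\mu I,V(Y),u(Y))$, keep only the summands belonging to owned matrices. Multiply them by $m/m'$, and add $\mu I$ to the first component.

Since $m/m'\le3$, every record satisfies Assumption 2.2. The global means are $(H(M),V(M),u(M))$, where $M_d=\mathbb E[Y_d\mid X,G]$ has norm at most $1$. They satisfy Assumption 2.2 as well.

Truncation moves a matrix by no more than its distance from $X_d$. By (A4),

$$\mathbb E\|M_d-X_d\|\le2\sigma\,\mathbb E\|G_d+Z_d\|\le6\eta.$$

The left side of (12) is $C$-Lipschitz in each $Y_d$ in operator norm. Therefore the first coordinate of the solution satisfies

$$\mathbb E_\vartheta|x_1^*-\mathcal E_j\cos\vartheta|\le C\eta.\tag{13}$$

### E.3. The Information Revealed under LDP

**Lemma E.2.** *Fix $X$, and run an $(\epsilon,\delta)$-LDP protocol on these records, with $\delta\le(\epsilon/q)^{4(k-1)}$. Then the information (6) about $G$ satisfies $\mathbb E\Lambda^{k-1}\le CK^{k-1}$.*

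*Proof.* If $\delta=0$, replacing all $mT$ records changes the law of $\Pi$ by a factor of at most $e^K$. Thus $\omega_\Pi\le e^K$, and the claim follows.

Suppose now that $\delta>0$, and put $b=2(k-1)$. Let $Z_{i,t}$ collect the Gaussian matrices behind record $(i,t)$, padded with zeros at unowned indices. Differentiating the Gaussian likelihood shows that $\omega_\Pi$ is positive and smooth, with

$$\nabla\log\omega_\Pi(G)=\sum_{i=1}^mU_i,\qquad U_i=\sum_{t=1}^T\mathbb E[Z_{i,t}\mid\Pi,G].\tag{14}$$

**Step 1: One record.** Fix $G$, and write $Z=Z_{i,t}$ and $g=\mathbb E[Z\mid\Pi]$. Let $\mathsf P$ be the law of $(Z,\Pi)$, and let $\mathsf P'$ be the product of its marginals. By privacy, each gives any event at most $e^\epsilon$ times the other's probability, plus $\delta$. Hence the measure

$$\mathsf N=(\mathsf P-e^\epsilon\mathsf P')_++(\mathsf P'-e^\epsilon\mathsf P)_+$$

has mass at most $2\delta$. It satisfies $\mathsf N\le\mathsf P+\mathsf P'$ and $|\mathsf P-\mathsf P'|\le2\epsilon\mathsf P'+\mathsf N$.

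Under $\mathsf P'$, the variable $\langle Z,g\rangle$ is conditionally a centered Gaussian with variance $\|g\|^2$. By Hölder's inequality,

$$\|g\|_{L^b}^b=\int\langle Z,g\rangle\|g\|^{b-2}\,d(\mathsf P-\mathsf P')\le2\|g\|_{L^b}^{b-1}\left(\epsilon+\Big(\int\|Z\|^b\,d\mathsf N\Big)^{1/b}\right).$$

Cauchy–Schwarz bounds the last integral by $2\sqrt{\delta\,\mathbb E\|Z\|^{2b}}\le C\sqrt\delta\,q^b\le C\epsilon^b$. Thus $\|g\|_{L^b}\le C\epsilon$, and so $\|U_i\|_{L^b}\le CT\epsilon$.

**Step 2: All agents.** Keep $G$ fixed, so that the agents' inputs are independent. Revealing the messages one at a time makes each $U_i$ the final value of a martingale started at zero. By Lemma A.1, only the speaker's martingale moves. Hence $[\sum_iU_i]=\sum_i[U_i]$. Both directions of (A3) now give

$$\Big\|\sum_iU_i\Big\|_{L^b}^2\le C\sum_i\|U_i\|_{L^b}^2\le CK.\tag{15}$$

**Step 3: From gradients to information.** We use a higher-moment log-Sobolev inequality of the kind studied by Adams (1979), and include its short proof.

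Fix $\Pi$, and put $\Lambda_0=\min(\Lambda,c)$ for a constant $c\ge1$. Apply (A2) to $\omega\Lambda_0^{k-2}$. Its logarithmic gradient has norm at most $(k-1)\|\nabla\log\omega\|$. By Jensen's inequality, its entropy is at least $\mathbb E_\omega[\Lambda_0^{k-2}\log\omega]$.

We also have $\Lambda_0\le\log\omega+e/\omega$. Under the Gaussian law, $e^\Lambda$ has mean $e+1$, so $\Lambda^{k-2}$ has mean at most $C$. Combining these facts,

$$\mathbb E_\omega\Lambda_0^{k-1}\le C+C\,\mathbb E_\omega\big[\Lambda_0^{k-2}\|\nabla\log\omega\|^2\big].$$

Young's inequality and $c\to\infty$ give

$$\mathbb E_\omega\Lambda^{k-1}\le C\big(1+\mathbb E_\omega\|\nabla\log\omega\|^b\big).$$

Average over $\Pi$ and apply (14) and (15). □

### E.4. Completion of the Proof

Take any LDP protocol. Since $|x_1^*|\le1/\mu$, clipping $\hat x_1$ to $[-1/\mu,1/\mu]$ does not increase its error. After this clipping, let the designated agent append a random sign $\varsigma$ with conditional mean $\mu\hat x_1$.

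The extra message need not be private. It increases $\Lambda$ by at most $\log(1/\mathbb P[\varsigma\mid\Pi])$, whose $(k-1)$-th moment is at most $C$ because $\varsigma$ takes two values.

View the two groups as Alice and Bob, each generating its records from its part of $X+\sigma G$. By Lemma E.2, Lemma D.2 applies with $\mathcal I=CK$. It gives

$$|\mathbb E_0\hat x_1-\mathbb E_\pi\hat x_1|\le C\eta^{-k}\sqrt\chi=C\eta.$$

On the other hand, (13) gives $\mathbb E_0x_1^*-\mathbb E_\pi x_1^*\ge2\mathcal E_j-C\eta$. Therefore

$$\mathbb E_0|\hat x_1-x_1^*|+\mathbb E_\pi|\hat x_1-x_1^*|\ge2\mathcal E_j-C\eta.$$

Both expectations average over admissible instances. So some admissible instance has error at least $\mathcal E_j-C\eta$, where $\eta=\chi^{1/(2j+8)}$. □

## F. Proofs of Corollaries 4.3 and 4.5

### F.1. Proof of Corollary 4.3

We have $\sqrt K\le mT\le K/\epsilon$. Hence $mT\to\infty$ and $\ell=q^{o(1)}$.

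If $\beta>j/(j+1)$, then $(1+q/K)^j/K$ decays polynomially in $q$. Theorem 4.1(1) gives $\limsup\mathcal R\le\mathcal E_j$. When $\beta\ge1$, this holds for every $j$, and $\mathcal E_j\to0$.

If $\beta<(j+1)/(j+2)$, then $K^{j+2}/q^{j+1}\to0$, and eventually $\delta\le(\epsilon/q)^{4j+8}$. Theorem 4.2 gives $\liminf\mathcal R\ge\mathcal E_j$. □

### F.2. Proof of Corollary 4.5

Take a protocol using $c$ bits, including its output sign. Put $\eta=\gamma/(100k)$ and $\sigma=\eta/\sqrt n$. The parties replace each $X_d+\sigma G_d$ by its orthogonal polar factor and then run the protocol.

Each polar factor lies within $2\sigma\|G_d\|$ of $X_d$. By (A4) and Markov's inequality, the product entry is within $\gamma$ of $\cos\vartheta$ with probability at least $0.96$. Thus $\mathbb E_0\varsigma\ge0.28$ and $\mathbb E_\pi\varsigma\le-0.28$.

Fix the protocol's coins so that this gap is preserved. For fixed $X$, there are at most $2^c$ transcripts, and $\omega_\Pi(G)$ is the reciprocal of the probability of the observed transcript. Hence $\mathbb P[\omega_\Pi(G)>2^ce^t]\le e^{-t}$, which gives $\mathbb E\Lambda^{k-1}\le Cc^{k-1}$. Lemma D.2 now yields $c^{k-1}=\Omega(n^{k-2})$.

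For the last statement, take $k=3$. Alice forms the unit vector $(X_1e_1,X_3^\top e_1)/\sqrt2$, and Bob forms the subspace $\{(z,X_2z):z\in\mathbb R^n\}$. The squared norm of the projection of this vector onto this subspace is $(1+e_1^\top X_3X_2X_1e_1)/2$. Choosing $\gamma$ to be twice the squared tolerance completes the reduction. □
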